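# The Price of Disagreement: Tight Limits on Zero-Sum Joint Scoring Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

Zero-sum competition between predictors lets a principal take their best action, provided the predictors know the true conditional distributions. We determine how much of this guarantee survives when beliefs are only within $\delta$ of the truth in total variation. With $m$ outcomes, the best worst-case equilibrium regret of a zero-sum rule, built from differences of symmetric proper scores, is $\Theta(\min\{1,\sqrt{\delta\log(1+\delta m)}\})$. The lower bound holds for any number of agents, and one instance defeats all such rules under all unanimous decision rules. A smoothed logarithmic score attains the bound. We then give a symmetric wager outside this class whose regret is at most $6\delta$, whatever the number of outcomes or actions. This is optimal up to the constant. Both rates also hold for Bayesian agents with private signals under the random-max decision rule.

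## 1 Introduction

A principal who acts on conditional predictions gives the predictor a say in which prediction gets tested. A lone predictor can use this to steer the principal toward actions that are easy to forecast (Othman and Sandholm 2010). Hudson (2025) removes that incentive by paying each predictor their own proper score minus the average score of their rivals. The payments do not refer to the principal's preferences, yet every equilibrium selects the best action.

That theorem assumes that all agents know the same ground truth, and Hudson lists relaxing this assumption as an open direction. Separately trained AI systems will not hold identical beliefs, so it matters how quickly the guarantee decays.

If agents simply report beliefs that are within $\delta$ of the truth, the principal loses at most $2\delta$. Strategic agents can do more damage. Each expects to beat the others wherever they disagree, even over a detail the principal does not care about. They therefore want the disputed action to be taken, and will misreport to bring this about.

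### 1.1 Our Contribution

Throughout, $m$ is the number of outcomes, $0<\delta\le 1/2$, and

$$\kappa=\delta\ln(1+\delta m),\qquad \rho=\min\{1,\sqrt\kappa\}.$$

Our main result is that every zero-sum rule has an equilibrium with regret $\Omega(\rho)$ (Theorem 2). It covers any number of agents and all five decision rules named in Hudson's theorems. A smoothed logarithmic score matches it (Theorem 3). The price of disagreement is thus of order $\delta\sqrt m$ until $m$ reaches $1/\delta$. For every fixed $\delta>0$, it grows to an absolute constant as outcomes are added.

This loss comes from the form of the payments. A simple wager between the agents keeps Hudson's exact guarantee and has regret at most $6\delta$ (Theorem 4). It is also a counterexample to Hudson's uniqueness theorem as stated.

Finally, we treat agents with a common prior and private signals. Under Hudson's main mechanism, with any continuous score, an action commonly known to be best by $\Omega(\rho)$ can have probability zero in *every* equilibrium (Theorem 5). Under the random-max rule, the rates $\rho$ and $\delta$ are again tight (Theorems 5 and 6).

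### 1.2 Related Work

Chen et al. (2011) avoid the impossibility result of Othman and Sandholm by randomizing over all actions. Oesterheld and Conitzer (2020) tie payments to the principal's utility. Hudson (2025) needs neither device, and uses the competitive scores studied by Kilgour and Gerchak (2004) and Lambert et al. (2008). Hudson, Sosis, and Petrov (2026) extend the approach to eliciting the outcome set. They rescale score differences according to the reports, but still assume shared beliefs.

Chun and Shachter (2011) show that disagreeing forecasters can profit by colluding, in a setting without decisions. Babichenko (2026) finds a welfare cost when a contest is used to identify the better informed of two agents. We know of no earlier regret bounds for Hudson's mechanism under differing beliefs.

Nau (1985) proved that no scoring rule orders forecasts exactly by their $L_1$ distance from the truth. Our Lemma 1 is a quantitative statement of this kind, with one example serving all symmetric rules. It uses the known link between symmetric scores and majorization (see Resin 2023). Haghtalab, Musco, and Waggoner (2019) study strong properness in $L_1$, and our Brier example uses their observation that this score barely penalizes diffuse errors. Our wager is the Scheffé test from density estimation (Devroye and Lugosi 2001), used as a payment.

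## 2 Background and Definitions

Let $\mathcal A$ be a finite set of actions and $\mathcal O$ a set of $m\ge2$ outcomes. The principal has a utility function $u:\mathcal O\to[0,1]$, extended linearly to $\Delta(\mathcal O)$. We write $\|z-z'\|=\frac12\sum_o|z_o-z'_o|$, so that $|u(z)-u(z')|\le\|z-z'\|$.

Action $a$ has true outcome distribution $q_a$, and $a^*$ is the best action. Ties are always broken by a fixed order on actions. The *regret* of action $a$ is $u(q_{a^*})-u(q_a)$, and the regret of a random action is its expectation.

**Decision rules.** Each of $n\ge 2$ agents reports a prediction $p_{i,a}\in\Delta(\mathcal O)$ for every action. Agent $i$'s *claim* is $T_i=\max_a u(p_{i,a})$, and the action attaining it is their *recommendation*. The *optimistic-max* rule follows a recommendation with the highest claim. We designate one agent who made that recommendation and claim as the *winner*. The *random-max* rule follows a uniformly random agent.

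A decision rule is *unanimous* if it chooses $b$ with certainty whenever both of the following hold:

- the agents' predictions coincide on each action other than $b$;
- every prediction for $b$ has strictly higher utility than every prediction for another action.

Both rules above are unanimous. So are Hudson's mean-max, random-mean-max, and disagreement-seeking-max rules.

**Scoring rules.** Let $s(z,o)$ be a single-agent score, finite when $z_o>0$, and let $s(z,q)=\sum_oq_os(z,o)$. It is *strictly proper* if $z=q$ uniquely maximizes $s(z,q)$, and *symmetric* if it is invariant under relabeling outcomes. Predictions that could score $-\infty$ are disallowed, so that differences are defined. Put

$$G(q)=s(q,q),\qquad d(q,z)=G(q)-s(z,q).$$

For symmetric, strictly proper $s$, the function $G$ is symmetric and strictly convex. Following Hudson, a joint scoring rule is *zero-sum* if, for such an $s$ and up to an additive constant,

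$$S_i(a,p,o)=s(p_{i,a},o)-\frac1{n-1}\sum_{j\ne i}s(p_{j,a},o).\tag{1}$$

This asks for more than that the scores add up to zero.

**Beliefs and equilibrium.** Agent $i$ holds a belief $q^i$ with $\|q^i_a-q_a\|\le\delta$ for all $a$. Their payoff $U_i(p)$ is their expected score under $q^i$, and they are *honest* if they report $q^i$. We write $M_i=\max_a u(q^i_a)$. Section 3.3 replaces these fixed beliefs with Bayesian posteriors.

A report profile is an *$\varepsilon$-equilibrium* if no agent can gain more than $\varepsilon$ by changing their report, and an *equilibrium* if $\varepsilon=0$. Our lower bounds exhibit exact equilibria. Our upper bounds cover all $\varepsilon$-equilibria, so they do not depend on exact ones existing.

A mechanism is *quasi-strictly proper* if, whenever all agents believe $q$, honesty is an equilibrium and every equilibrium chooses $a^*$ with all agents predicting $q_{a^*}$ for it.

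## 3 Theoretical Results

An example shows the problem. Take the Brier score, for which $d(q,z)=\sum_o(q_o-z_o)^2$, and let $u$ be the indicator of half the outcomes. Two agents know that $a^*$ gives the uniform distribution. Their beliefs about a worse action $b$ differ only in which of two worthless outcomes receives an extra mass $\delta$.

Each agent expects to win $2\delta^2$ if $b$ is taken. If both understate the utility of $a^*$ by $t\le 1/2$, spreading the error evenly, then exposing the lie pays only $4t^2/m$. Neither wants to expose it while $t<\delta\sqrt{m/2}$.

A different score could punish diffuse errors more heavily. The following lemma gives a large error that *every* symmetric score punishes less than a certain small error.

**Lemma 1.** *Let $m\ge12$. There are a number $\gamma\in[\rho/224,\,1/32]$, disjoint sets of outcomes $K,H,H',\{o_+,o_-\}$ with $|K|\ge2$, and full-support distributions $r_\theta,f_\theta$ for $\theta\in K$, with the following properties. Here $y$ is the average of the $r_\theta$.*

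1. *A permutation $\pi$ of $K$ maps $r_\theta$ to $r_{\pi(\theta)}$ and $f_\theta$ to $f_{\pi(\theta)}$. Also $\|r_\theta-y\|\le\delta$.*
2. *$f_\theta$ is obtained from $r_\theta$ by moving mass $\gamma$ from $H$ to $H'$.*
3. *The difference $w=r_\theta(o_+)-r_\theta(o_-)$ is at least $3/8$.*
4. *Every symmetric, strictly proper $s$ satisfies $s(f_\theta,r_\theta)>s(y,r_\theta)=G(y)$.*

Forgetting $\theta$ spreads a small mass over many outcomes, which flattens the distribution across a wide range of probability levels. We cut that range into many disjoint intervals and flatten a mass of order $\delta$ within each. The distances moved add up, but the result still majorizes $y$. Proofs omitted from this section are in the technical appendix.

**Theorem 2.** *Let $m\ge12$ and $n\ge2$. There is a two-action instance in which every zero-sum scoring rule, paired with any unanimous decision rule, has an equilibrium with regret at least $\rho/448$. Every agent in this instance has correct beliefs about the expected utility of both actions.*

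*Proof.* Take the objects of Lemma 1 and put $k=|K|$. Let $u$ equal $1$ on $H$, equal $\gamma/(2w)$ on $o_+$, and vanish elsewhere. Let $\tau$ swap $o_+$ and $o_-$. With $v=u(r_\theta)$, which does not depend on $\theta$, we have

$$u(\tau r_\theta)=u(\tau y)=v-\gamma/2,\qquad u(f_\theta)=v-\gamma .$$

Fix $\theta_0\in K$. Action $a^*$ has distribution $r_{\theta_0}$, and everyone believes this. Action $b$ has distribution $\tau y$, while agent $i$ believes it has distribution $\tau r_{\theta_i}$. The labels $\theta_i$ are spread as evenly as possible over $K$.

Suppose every agent predicts honestly for $b$ and predicts $f_{\theta_0}$ for $a^*$. By unanimity $b$ is chosen, so the regret is $\gamma/2\ge\rho/448$. We show that this profile is an equilibrium.

By symmetry, $\alpha=d(r_\theta,y)$ does not depend on $\theta$, and $d_0=d(r_\theta,r_{\theta'})$ is the same for all $\theta\ne\theta'$. Linearity, properness, and property 4 give

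$$G(r_\theta)-\frac{k-1}{k}\,d_0=s(r_\theta,y)\le G(y)=G(r_\theta)-\alpha .$$

Each agent shares their label with at most $\lceil n/k\rceil-1\le(n-1)/k$ others. Hence

$$U_i=\frac1{n-1}\sum_{j\ne i}d(r_{\theta_i},r_{\theta_j})\ge\frac{k-1}{k}\,d_0\ge\alpha .$$

Now let agent $i$ deviate. If $b$ is chosen, they expect at most $U_i$, since they were already honest about $b$. If $a^*$ is chosen, they expect at most $d(r_{\theta_0},f_{\theta_0})$, which is less than $\alpha$ by property 4. No lottery over these cases is profitable. ∎

The agents have reason to favor this equilibrium. Each expects a positive payoff in it, whereas their payoffs sum to zero whenever $a^*$ is chosen.

No mechanism of any kind can guarantee regret below $\delta$. Suppose all agents believe that each of two actions yields the only valuable outcome with probability $1/2$. Whatever they report, some action is chosen with probability at least $1/2$. The true probabilities may be $1/2-\delta$ for that action and $1/2+\delta$ for the other. Since $\rho<4\delta$ when $m<12$, this gives the bound $\Omega(\rho)$ in the remaining cases.

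### 3.1 An Optimal Zero-Sum Rule

The Brier score is too lenient toward diffuse errors, while the logarithmic score places unbounded stakes on rare outcomes. The *smoothed logarithmic score* avoids both problems:

$$s^\circ(z,o)=\ln\Big(z_o+\frac1m\Big)+\frac1m\sum_{o'}\ln\Big(z_{o'}+\frac1m\Big).$$

It is symmetric and strictly proper, and it does not depend on $\delta$.

**Theorem 3.** *Let $n=2$. Under the optimistic-max rule and the zero-sum rule built from $s^\circ$, every $\varepsilon$-equilibrium has regret at most $11\rho+3\sqrt\varepsilon$. Honesty is an $8\kappa$-equilibrium.*

Theorem 2 is therefore tight up to a constant factor, for all $\delta$ and $m$.

### 3.2 Beyond Differences of Scores

To do better, the stakes must depend on both predictions at once. Given $z$ and $z'$, let $\sigma_o=\frac12\operatorname{sgn}(z_o-z'_o)$ and define

$$B(z,z',o)=\sigma_o-\sigma\cdot\frac{z+z'}2 .$$

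Each side bets on the outcomes they consider more likely than the other does, at the midpoint price. The *Scheffé rule* is

$$S_i(a,p,o)=\frac1{n-1}\sum_{j\ne i}B(p_{i,a},p_{j,a},o).$$

These scores lie in $[-1,1]$ and add up to zero. They are symmetric in agents, actions, and outcomes, and they do not use $u$.

**Theorem 4.** *With the optimistic-max rule, the Scheffé rule is quasi-strictly proper for every $n\ge2$. For $n=2$, every $\varepsilon$-equilibrium has regret at most $6\delta+4\varepsilon$, and honesty is a $2\delta$-equilibrium.*

Under this rule, both the reward for exposing a lie and the expected profit from a disagreement are proportional to total variation distance. A disagreement of size $\delta$ can then sustain only a lie of size $O(\delta)$.

Hudson's uniqueness theorem asserts that every symmetric, quasi-strictly proper mechanism has scores of the form (1). For the Scheffé rule this would imply $B(z,z',o)+B(z',z'',o)=B(z,z'',o)$. Take two outcomes, and let $z,z',z''$ give $o$ probabilities $3/4,1/2,1/4$. The left side is $3/8+5/8$ and the right side is $1/2$. So the theorem fails as stated. This example does not bear on the weaker claim that scores must have a constant sum.

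### 3.3 Private Information

In Theorem 2 every agent expects to win, which is impossible under a common prior. We now show that the lower bound does not depend on that feature.

Let $n=2$. A state is drawn from a common prior on a finite set. It determines $q$ and a private signal for each agent. Agent $i$'s belief $q^i$ is the posterior mean of $q$, and we require $\|q^i_a-q_a\|\le\delta$ for every state and action. Strategies map signals to possibly random reports with integrable scores. Payoffs, regret, and $\varepsilon$-equilibria are evaluated under the prior, so the two payoffs sum to zero.

Call $s$ *continuous* if each $s(\cdot,o)$ is continuous as a map into $[-\infty,\infty)$. The logarithmic, Brier, and spherical scores qualify, as does $s^\circ$.

**Theorem 5.** *Let $m\ge12$. There are two instances, each with $u$ taking values in $\{0,1\}$ and with all expected utilities commonly known, such that the following hold for every zero-sum rule with continuous $s$.*

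1. *In the first, under the optimistic-max rule, an equilibrium exists. Every equilibrium chooses $a^*$ with probability zero and has regret at least $\rho/224$.*
2. *In the second, under the random-max rule, an equilibrium exists. Every equilibrium has regret at least $\rho/448$.*

In the first instance, each agent knows an irrelevant detail about a different inferior action. The mechanism becomes an auction in which each agent bids for that action by exaggerating it. Lemma 1 ensures that the bidding passes the true value of $a^*$.

For the upper bounds we add one deterministic rule. The *contested-max* rule chooses whichever of the two recommendations has the larger value of $\|p_{1,a}-p_{2,a}\|$.

**Theorem 6.** *With private information, every $\varepsilon$-equilibrium satisfies the following bounds.*

| Scoring rule | Decision rule | Regret at most |
|---|---|---|
| Zero-sum with $s^\circ$ | Random-max | $5\rho+2\sqrt\varepsilon$ |
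| Scheffé | Random-max | $6\delta+4\varepsilon$ |
| Scheffé | Contested-max | $12\delta+8\varepsilon$ |
| Scheffé | Optimistic-max, if $u$ takes values in $\{0,1\}$ | $26\delta+16\varepsilon$ |

*Honesty is a $4\kappa$-equilibrium in the first row and a $2\delta$-equilibrium in the others.*

The first row matches Theorem 5. The others are optimal up to constants: if nature secretly assigns success probabilities $1/2\pm\delta$ to two actions, every mechanism has regret $\delta$. The last row shows that changing only the payments repairs the first instance of Theorem 5.

## 4 Discussion and Future Direction

No choice of symmetric proper score, and no number of competitors, gives a zero-sum rule with a unanimous decision rule a vanishing regret guarantee that is uniform in the number of outcomes. This matters when outcomes are long texts or trajectories, since $\log m$ then grows with their length. The Scheffé rule gives such a guarantee while keeping payments independent of the principal's values. Its cost is that honesty need not be a best response to a dishonest rival.

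Some questions remain. With a common prior, our lower bound covers two decision rules, and we have not settled the case of mean-max. In that model we also lack an upper bound for optimistic-max with general utilities. We have not optimized the constants, or studied whether training on the Scheffé rule reaches the approximate equilibria to which our bounds apply.

## Technical Appendix

We use two facts about the optimistic-max rule.

- **(F1)** If an agent other than the winner changes only their prediction for the chosen action, that action is still chosen.
- **(F2)** With two agents, the chosen action $a$ satisfies $\|p_{1,a}-p_{2,a}\|\ge|T_1-T_2|$. This is because one prediction for $a$ has utility $\max(T_1,T_2)$ and the other has utility at most $\min(T_1,T_2)$.

We also use $\delta\le\sqrt\kappa$, which follows from $\ln(1+2\delta)\ge\delta$. Since regret never exceeds $1$, we may replace $\sqrt\kappa$ by $\rho$ in our regret bounds.

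### Proof of Lemma 1

*Parameters.* We first find positive integers $J,L$ with

$$6J^22^L\le m,\qquad J^2L\delta\le1,\qquad JL\delta\ge\rho/7.\tag{2}$$

If $\delta m\le12$, take $L=1$ and $J=\lfloor\sqrt{m/12}\rfloor\ge\sqrt m/7$. The first two conditions are immediate, and the third follows from $\rho\le\delta\sqrt m$.

If $\delta m>12$, take

$$L=\min\{\lfloor\log_2(\delta m/6)\rfloor,\lfloor1/\delta\rfloor\},\qquad J=\lfloor(\delta L)^{-1/2}\rfloor .$$

The first two conditions hold because $J^2\le1/(\delta L)$ and $2^L\le\delta m/6$. Also $JL\delta\ge\frac12\sqrt{\delta L}$. If $L=\lfloor1/\delta\rfloor$, then $\delta L\ge1/2$. Otherwise $1+\delta m<1+12\cdot2^L<e^{4L}$, so $\delta L\ge\kappa/4$. In both cases $\sqrt{\delta L}\ge\rho/2$, which proves (2).

Set $\eta=\delta/8$, $k=2^{L+1}$, and $\gamma=JL\eta/4$. By (2), $\rho/224\le\gamma\le1/32$.

*Construction.* The distribution $r_\theta$ gives every outcome a base mass $\beta=1/(4m)$, and assigns extra mass as follows.

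- The set $K$ has $k$ outcomes. Outcome $\theta$ gets extra mass $\eta$, and the others get none.
- For $\ell=1,\dots,L$, cut $[\eta2^{-\ell-1},\eta2^{-\ell}]$ into $J$ equal intervals. Each has half-length $h_\ell=\eta/(J2^{\ell+2})$. For each interval, create $J2^\ell$ pairs of outcomes. In each pair, one outcome belongs to $H$ and has extra mass equal to the right endpoint. The other belongs to $H'$ and has extra mass equal to the left endpoint.
- Outcome $o_+$ gets all remaining mass $w$. Outcome $o_-$ and any unused outcomes get no extra mass.

This uses $2^{L+1}+2J^2(2^{L+1}-2)+2\le6J^22^L\le m$ outcomes. The pairs carry extra mass at most $2J^2L\eta\le1/4$. The base masses total $1/4$ and $\eta\le1/8$, so $w\ge3/8$.

Obtain $f_\theta$ by equalizing the two masses within each pair. For each of the $JL$ intervals this moves mass $J2^\ell h_\ell=\eta/4$ from $H$ to $H'$, for a total of $\gamma$. Finally, $y$ differs from $r_\theta$ only by giving extra mass $\eta/k$ to each outcome of $K$. Properties 1–3 follow.

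*Comparison of scores.* For real $x$, let $\Phi_z(x)=\sum_o(z_o-\beta-x)_+$.

Equalizing a pair whose interval has midpoint $c$ and half-length $h$ lowers $\Phi(x)$ by $(h-|x-c|)_+\le h$. The intervals have disjoint interiors and cover $[\eta/k,\eta/2]$. Therefore $\Phi_{r_\theta}-\Phi_{f_\theta}$ is at most $\eta/4$ on that range and vanishes outside it.

On the other hand, $\Phi_{r_\theta}-\Phi_y$ is nonnegative everywhere by convexity. On $[\eta/k,\eta/2]$ it equals $\eta-x\ge\eta/2$. Hence $\Phi_y\le\Phi_{f_\theta}$ everywhere, with strict inequality somewhere.

For vectors with equal sums, the inequality $\Phi_y\le\Phi_{f_\theta}$ implies that $y$ lies in the convex hull of the permutations of $f_\theta$. This is the characterization of majorization due to Hardy, Littlewood, Pólya, and Rado (see Marshall, Olkin, and Arnold 2011). By the strict inequality, $y$ is not itself such a permutation. Symmetry and strict convexity then give $G(y)<G(f_\theta)$.

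A symmetric score pays equally on outcomes that are predicted to be equally likely. Since $f_\theta$ and $y$ each come from $r_\theta$ by averaging within blocks of outcomes, we have $s(f_\theta,r_\theta)=G(f_\theta)$ and $s(y,r_\theta)=G(y)$. This proves property 4. ∎

### Proof of Theorem 3

**Lemma 7.** *For distributions $x,x',z$, the divergence of $s^\circ$ satisfies:*

1. *$d(x,z)\ge\|x-z\|^2$.*
2. *If $\|x-x'\|\le t$, then $d(x',x)\le2t\ln(1+tm)$. This is $2\kappa$ for $t=\delta$ and at most $8\kappa$ for $t=2\delta$.*
3. *If $\|x-x'\|\le2\delta$, then $d(x',z)\le2d(x,z)+40\kappa$.*

*Proof.* Write $\bar x_o=x_o+1/m$. Then $s^\circ(z,x)=\sum_o\bar x_o\ln\bar z_o$, so $d(x,z)$ is twice the Kullback–Leibler divergence between the distributions $\bar x/2$ and $\bar z/2$. Pinsker's inequality gives part 1, and with it strict properness.

Put $h=x'-x$, so that $|h_o|\le t$ and $\sum_o|h_o|\le2t$. Part 2 follows from

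$$d(x',x)\le d(x',x)+d(x,x')=\sum_oh_o\ln\frac{\bar x'_o}{\bar x_o}\le\sum_o|h_o|\ln(1+m|h_o|).$$

For part 3, let $\lambda_o=\ln(\bar x_o/\bar z_o)$. Direct expansion gives

$$d(x',z)=d(x',x)+d(x,z)+\sum_oh_o\lambda_o .$$

We can write $d(x,z)=\sum_oe_o$, where

$$e_o=\bar x_o\lambda_o-\bar x_o+\bar z_o\ \ge\ (\sqrt{\bar x_o}-\sqrt{\bar z_o})^2\ \ge\ \frac{(e^{|\lambda_o|/2}-1)^2}{m}\ \ge\ \frac{|\lambda_o|\,(e^{|\lambda_o|/2}-1)}{2m}.$$

If $|\lambda_o|>2\ln(1+2m|h_o|)$, this gives $|h_o\lambda_o|\le e_o$. Otherwise $|h_o\lambda_o|\le2|h_o|\ln(1+4\delta m)\le8|h_o|\ln(1+\delta m)$. Summing, $\sum_oh_o\lambda_o\le d(x,z)+32\kappa$. Part 2 bounds the remaining term $d(x',x)$ by $8\kappa$. ∎

Let $p$ be an $\varepsilon$-equilibrium with chosen action $a$, winner $i$, and other agent $j$. By (F1), agent $j$ can become honest about $a$ without changing the decision. Hence $d(q^j_a,p_{j,a})\le\varepsilon$. With $X=\|q^i_a-p_{i,a}\|$, Lemma 7 gives

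$$U_i=d(q^i_a,p_{j,a})-d(q^i_a,p_{i,a})\le2\varepsilon+40\kappa-X^2 .$$

Let $Y=|M_i-T_j|$. By (F2) and Lemma 7, agent $i$ would earn at least $Y^2$ by being honest. So $X^2+Y^2\le40\kappa+3\varepsilon$. Moreover,

$$u(q^i_a)\ge T_i-X\ge T_j-X\ge M_i-X-Y.$$

The regret is therefore at most

$$2\delta+X+Y\le2\delta+\sqrt{80\kappa+6\varepsilon}\le11\sqrt\kappa+3\sqrt\varepsilon .$$

Against an honest rival, honesty earns at least $0$, and no report earns more than $\max_a d(q^i_a,q^j_a)\le8\kappa$. ∎

### Proof of Theorem 4

For any distributions $x,x'$ we have $|\sigma\cdot(x-x')|\le\|x-x'\|$. When the outcome is drawn from $x$, the expected value of the wager is therefore

$$B(z,z',x)=\tfrac12\|z-z'\|+\sigma\cdot(x-z)\ \ge\ \tfrac12\|z-z'\|-\|x-z\|.\tag{3}$$

*Exact beliefs.* By (3), an agent who is honest about the chosen action earns half the average error of the others. An agent whose rivals are all honest loses half their own error. So honesty is an equilibrium. Since each agent can guarantee $0$ and payoffs sum to zero, all payoffs are $0$ in any equilibrium.

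Let an equilibrium choose $a$, and let $j$ be an agent other than the winner. By (F1), $j$ can switch to $q_a$ without changing the decision. This cannot pay, so all other agents predict $q_a$. Agent $j$'s payoff is then $-\frac12\|p_{j,a}-q_a\|$, so $j$ predicts $q_a$ as well.

If $a\ne a^*$, then nobody predicts $q_{a^*}$ for $a^*$, or it would have been chosen over $a$. An agent who switches to full honesty gets $a^*$ chosen and earns a positive payoff. This contradicts equilibrium.

*Differing beliefs.* Let $n=2$, and let an $\varepsilon$-equilibrium have chosen action $a$, winner $i$, and other agent $j$. Antisymmetry of $B$ gives $U_1+U_2\le\|q^1_a-q^2_a\|\le2\delta$.

By (F2), agent $i$ earns at least $(M_i-T_j)/2$ by being honest. By (F1), agent $j$ earns at least $(T_i-u(q^j_a))/2$ by becoming honest about $a$ alone. Adding these and using $T_i\ge T_j$ gives

$$M_i-u(q^j_a)\le4\delta+4\varepsilon .$$

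Passing from beliefs to the truth adds at most $2\delta$.

Against an honest rival, honesty earns at least $0$. By (3) and antisymmetry, no report earns more than $2\delta$. ∎

### Proof of Theorem 5

Take the objects of Lemma 1, and let $u$ be the indicator of $H'$. With $v=u(r_\theta)=u(y)$, we have $u(f_\theta)=v+\gamma$.

Draw $\theta_1,\theta_2$ independently and uniformly from $K$, and show $\theta_i$ to agent $i$. Action $b_i$ has distribution $r_{\theta_i}$, and action $a^*$ has a fixed distribution $f_{\theta_0}$. Agent $i$'s posterior is exact except on $b_j$, where it is $y$. Both $b_1$ and $b_2$ have regret $\gamma$.

For $x\in[0,1]$, define

$$\psi(x)=\max\{s(z,r_\theta)-G(y):z\in\Delta(\mathcal O),\ u(z)\ge x\}\in[-\infty,\infty).$$

This is the informed agent's remaining advantage after claiming at least $x$. It does not depend on $\theta$ and is nonincreasing. It is left-continuous, by compactness and the continuity of $s$. Since $r_\theta$ has full support, a maximizer with finite value is an allowed prediction.

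Lemma 1 gives $\psi(v+\gamma)>0$. If $u(z)=1$, then $z$ vanishes on $K$, so symmetry gives $s(z,r_\theta)=s(z,y)<G(y)$. Thus $\psi(1)<0$.

If $\psi(x)>0$, then mixing a maximizer with a little mass on $H'$ shows that $\psi$ is also positive slightly to the right of $x$. Consequently there is an $x^*>v+\gamma$ with $\psi>0$ on $[0,x^*)$ and $\psi(x^*)=0$.

*Part 1.* For $x\in(v+\gamma,x^*]$, define a strategy $t_x$ for agent $i$. It is honest about $a^*$ and $b_j$, and for $b_i$ it reports a maximizer in the definition of $\psi(x)$. We obtain the maximizers for different $\theta_i$ from one another by permuting $K$. They then share one utility $x'\ge x$. If $x<x^*$, then $\psi(x')=\psi(x)>0$, so $x'<x^*$.

Condition on $\theta_j$ and on agent $j$'s report. The chosen action is then fixed, while $\theta_i$ remains uniform. There are three cases for the payoff of $t_x$.

- If $b_i$ is chosen, the payoff is $\psi(x)+G(y)-s(p_{j,b_i},y)\ge\psi(x)$.
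- If $b_j$ is chosen, then $u(p_{j,b_j})=T_j\ge x$, and the payoff is at least $-\psi(T_j)$.
- If $a^*$ is chosen, then $j$ has overstated its utility, and the payoff is positive.

For $x=x^*$ all three are nonnegative. So both agents playing $t_{x^*}$ is an equilibrium, and every equilibrium gives both agents payoff $0$.

Now fix any equilibrium and let $x<x^*$. Against $j$'s strategy, $t_x$ earns at least $\psi(x)$ when $T_j<x$, at least $-\psi(x)$ when $x\le T_j<x^*$, and at least $0$ otherwise. Its expected payoff cannot be positive, so

$$\Pr(T_j<x)\le\Pr(x\le T_j<x^*).$$

Letting $x\uparrow x^*$ shows that $T_j\ge x^*$ almost surely.

Against $t_x$ with $x<x^*$, the principal therefore follows $j$'s recommendation. The payoff of $t_x$ is then nonnegative, and it is positive unless that recommendation is $b_j$. Hence each agent $j$ recommends $b_j$ almost surely, and $a^*$ is chosen with probability zero.

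*Part 2.* Delete $b_2$ and agent 2's signal, and break ties in favor of $b_1$. An honest agent 2 recommends $a^*$. Against that report, agent 1 earns at most $0$ by recommending $a^*$. By recommending $b_1$ they earn $(g-c)/2$, where

$$g=s(p_{1,b_1},r_{\theta_1})-G(y),\qquad c=d(q_{a^*},p_{1,a^*})\ge0 .$$

Let $V$ be the maximum of $(g-c)/2$ over the compact set of reports recommending $b_1$. Then $V\ge\psi(v+\gamma)/2>0$. By symmetry we can choose maximizers for which $g$ and $c$ do not depend on $\theta_1$.

This strategy guarantees $V$. Against any report, it earns at least $g>0$ in expectation on $b_1$ and at least $-c$ on $a^*$, and $b_1$ is chosen with probability $1/2$ or $1$ independently of $\theta_1$. Honesty by agent 2 holds agent 1 to $V$, so these two strategies form an equilibrium.

Every equilibrium strategy of agent 1 must earn at least $V$ against honesty, and so recommends $b_1$ almost surely. The regret is thus at least $\gamma/2$. ∎

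### Proof of Theorem 6

Payoffs sum to zero. So if we pick one unilateral deviation for each agent, the two deviation payoffs sum to at most $2\varepsilon$.

Let $a_j$ be agent $j$'s recommendation and $R_j$ its regret. Let $\hat a$ be the action that agent $i$ would recommend if honest. Note that $u(p_{j,a_j})\ge u(p_{j,\hat a})$.

*First row.* This inequality implies

$$\|q_{\hat a}-p_{j,\hat a}\|+\|q_{a_j}-p_{j,a_j}\|\ge u(q_{\hat a})-u(q_{a_j})\ge R_j-2\delta .$$

By Lemma 7, honesty earns agent $i$ at least $\frac14\mathbb E(R_j-2\delta)_+^2-2\kappa$. Adding over both agents gives

$$\tfrac12\sum_j\mathbb E(R_j-2\delta)_+^2\le8\kappa+4\varepsilon .$$

By Jensen's inequality, the regret $\frac12\mathbb E(R_1+R_2)$ is at most $2\delta+\sqrt{8\kappa+4\varepsilon}\le5\sqrt\kappa+2\sqrt\varepsilon$.

*Second and third rows.* In the same way,

$$\|q^i_{\hat a}-p_{j,\hat a}\|+\|q^i_{a_j}-p_{j,a_j}\|\ge u(q^i_{\hat a})-u(q^i_{a_j})\ge R_j-2\delta .$$

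When $i$ is honest, random-max averages these two distances and contested-max selects the larger. In both cases (3) shows that honesty earns at least $\frac14\mathbb E(R_j-2\delta)-\delta$. Adding gives $\mathbb E(R_1+R_2)\le12\delta+8\varepsilon$. The regret is half of this expectation under random-max, and at most all of it under contested-max.

*Fourth row.* We may assume that $u$ takes both values. By (F2) and (3), honesty earns at least $\frac12\mathbb E|M_i-T_j|-\delta$. Hence

$$\mathbb E\big(|M_1-T_2|+|M_2-T_1|\big)\le4\delta+4\varepsilon.\tag{4}$$

Put $Z_i=(M_i-T_i)_+$. Since $|M_1-M_2|\le2\delta$, we get $\mathbb E(Z_1+Z_2)\le8\delta+4\varepsilon$.

Fix $t>0$ and consider a second deviation. Agent $i$ draws their equilibrium report and computes $T_i$. For each action $b$ they instead submit a prediction $z_b$ with

$$u(z_b)=\min\{u(q^i_b),(T_i-t)_+\},\qquad\|z_b-q^i_b\|\le Z_i+t .$$

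They can do this by moving mass from outcomes of utility $1$ to an outcome of utility $0$.

By (3), the deviation earns at least $-Z_i-t-\delta$ in every state. Suppose that $j$ was the winner of the original profile, with chosen action $a$. Then the bound improves by $\frac12(T_j-u(q^i_a))_+$. Indeed, if $T_j>0$, then $a$ is still chosen and $u(z_a)\le u(q^i_a)$. If $T_j=0$, the added term vanishes.

Write $W$ for the winner and $N$ for the other agent. Adding the two deviations and letting $t\to0$ gives

$$\mathbb E\big(T_W-u(q^N_a)\big)_+\le2\big(\mathbb E(Z_1+Z_2)+2\delta+2\varepsilon\big)\le20\delta+12\varepsilon .$$

The regret is at most $2\delta+\mathbb E|M_N-T_W|+\mathbb E(T_W-u(q^N_a))$. By (4), this is at most $26\delta+16\varepsilon$.

Finally, honesty guarantees $-2\kappa$ under $s^\circ$ and $-\delta$ under the Scheffé rule. Since payoffs sum to zero, an agent gains at most $4\kappa$ or $2\delta$, respectively, by leaving the honest profile. ∎

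## References

Babichenko, Y. 2026. Testing Decision Makers without Counterfactuals. arXiv:2606.02095.

Chen, Y.; Kash, I.; Ruberry, M.; and Shnayder, V. 2011. Decision Markets with Good Incentives. *WINE*.

Chun, S.; and Shachter, R. 2011. Strictly Proper Mechanisms with Cooperating Players. *UAI*.

Devroye, L.; and Lugosi, G. 2001. *Combinatorial Methods in Density Estimation*. Springer.

Haghtalab, N.; Musco, C.; and Waggoner, B. 2019. Toward a Characterization of Loss Functions for Distribution Learning. *NeurIPS*.

Hudson, R. 2025. Joint Scoring Rules: Competition Between Agents Avoids Performative Prediction. *AAAI*. Statements are cited from arXiv:2412.20732.

Hudson, R.; Sosis, B.; and Petrov, A. 2026. Decision-Relevant Predictions: Attention Management with Joint Scoring Rules. arXiv:2611.41843.

Kilgour, D. M.; and Gerchak, Y. 2004. Elicitation of Probabilities Using Competitive Scoring Rules. *Decision Analysis* 1(2).

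Lambert, N.; Langford, J.; Wortman, J.; Chen, Y.; Reeves, D.; Shoham, Y.; and Pennock, D. 2008. Self-Financed Wagering Mechanisms for Forecasting. *EC*.

Marshall, A.; Olkin, I.; and Arnold, B. 2011. *Inequalities: Theory of Majorization and Its Applications*, 2nd ed. Springer.

Nau, R. 1985. Should Scoring Rules Be "Effective"? *Management Science* 31(5).

Oesterheld, C.; and Conitzer, V. 2020. Decision Scoring Rules. *WINE*.

Othman, A.; and Sandholm, T. 2010. Decision Rules and Decision Markets. *AAMAS*.

Resin, J. 2023. From Classification Accuracy to Proper Scoring Rules: Elicitability of Probabilistic Top List Predictions. arXiv:2301.11797.
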